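# Nonconvex Differential Inclusions in a Reflexive Banach Space under Weak Semicontinuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a separable reflexive Banach space, a measurable, integrably bounded differential inclusion is known to be solvable if its right-hand side has closed convex values and is weakly upper hemi-continuous. We show that convexity is unnecessary at every point where the right-hand side is weakly lower hemi-continuous instead. We assume joint measurability and a $G_\delta$ condition on the graph. For closed values, this condition holds if the graph is norm closed, or if the right-hand side is also lower hemi-continuous in norm. No norm compactness, Lipschitz condition or interior point is required, and the generator of any $C_0$-semigroup may be added. Two examples in Hilbert space show that neither the lower hemi-continuity nor the graph condition can be dropped. When the graph is norm closed, nonconvex variational problems governed by the inclusion, with lower semi-continuous integrably bounded integrands, are well posed after a generic linear perturbation.

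## 1 Introduction

Throughout, $\mathcal X$ denotes a separable reflexive Banach space over the reals. We write $\mathcal X_s$ and $\mathcal X_w$ when it carries the norm topology and the weak topology. Their common Borel σ-field is $\mathcal B$, and $\mathcal L$ is the Lebesgue σ-field of $[0,T]$. Given a correspondence $\Gamma:[0,T]\times\mathcal X\twoheadrightarrow\mathcal X$ and the generator $A$ of a $C_0$-semigroup $S(t)$, we study

$$(*)\qquad \dot x(t)\in Ax(t)+\Gamma(t,x(t)),\quad x(0)=a .$$

A solution is a function

$$x(t)=S(t)a+\int_0^tS(t-\tau)v(\tau)\,d\tau,$$

where $v$ is integrable and $v(t)\in\Gamma(t,x(t))$ a.e. For $A=0$ this is an absolutely continuous solution in the usual sense, with $v=\dot x$. We also study the problem

$$(\sharp)\qquad \text{Minimize}\ \int_0^Tu(t,x(t),v(t))\,dt\quad\text{over the solutions of }(*).$$

Norm continuity does not guarantee solutions in infinite dimension, even for single-valued $\Gamma$ (Godunov [13]). Weak continuity does, in a reflexive space (Szép [20], Chow–Schuur [7]). Building on Castaing–Valadier [4], Maruyama [16] solved $(*)$ and $(\sharp)$ for $A=0$ when $\Gamma$ has convex, weakly compact values and is upper hemi-continuous for the weak topologies of both domain and range. Semilinear results of this convex type are due to Cichoń [8] and Benedetti–Malaguti–Taddei [1]. After his existence theorem, Maruyama singles out convexity as a serious restriction which he sees no easy way to remove. This paper shows how to remove it in the weak-weak setting, and why some obvious ways must fail.

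In $\mathbb R^\ell$ the matter is well understood. Convexity can be replaced by continuity (Filippov [11]) or by lower hemi-continuity (Bressan [2], Łojasiewicz [15]), and the convex and nonconvex hypotheses can be mixed (Olech [18], and [15]). The extensions to Banach spaces known to me rest mainly on Lipschitz-type or norm compactness conditions (see Tolstonogov [22], [23]), or on interior points of the convexified values (De Blasi–Pianigiani [9]). Tateishi [21] studied nonconvex values in a separable Hilbert space.

If $\Gamma$ is weakly lower hemi-continuous everywhere and has *weakly closed* values, the selection method of Fryszkowski [12] can be applied in a metric for the weak topology. I claim no novelty for that case. But the natural nonconvex sets of infinite dimension, such as spheres or sets of bang-bang functions, are not weakly closed.

The results are as follows. In the positive ones, $\Gamma$ is jointly measurable and integrably bounded.

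(i) Suppose that at each point $\Gamma(t,\cdot)$ is either weakly lower hemi-continuous, or weakly upper hemi-continuous with a closed convex value. If its graph is a $G_\delta$-set in $\mathcal X_s\times\mathcal X_w$, measurably in $t$, then $(*)$ has a solution (Theorem 1). For closed values, the $G_\delta$ condition follows from a norm closed graph or from lower hemi-continuity in norm (Theorem 2).

(ii) A closed convex valued correspondence that is weakly continuous, and upper semi-continuous in the Hausdorff sense for the norm, has trajectories through the extreme points of its values (Theorem 3).

(iii) Convexity cannot be replaced in Maruyama's theorem by Filippov's hypothesis of Hausdorff continuity, even for norm compact values. Nor can it be replaced by closed values and weak lower hemi-continuity alone (Theorem 4).

(iv) Under the weak semicontinuity in (i) and with a norm closed graph, $(\sharp)$ is well posed after a generic linear perturbation of a lower semi-continuous, integrably bounded integrand (Theorem 5).

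For jointly measurable, integrably bounded data, Theorem 2 contains Maruyama's existence theorem for $(*)$ as well as the finite-dimensional theorems just quoted. It also covers, for instance,

$$\Gamma(x)=f(x)+\{y\in\mathcal Z:\|y\|=r(x)\}.$$

Here $\mathcal Z$ is an infinite-dimensional closed subspace, $f$ is bounded and sequentially continuous for both topologies, and $r\ge0$ is bounded, norm continuous and weakly lower semi-continuous.

The proof uses no fixed point theorem and no continuous selection. We take a minimal compact set of relaxed trajectories in which every trajectory can be continued in every prescribed way, and show that its generic element solves $(*)$. Several ingredients are borrowed:

- Baire category was brought to differential inclusions by Cellina [6] and by De Blasi–Pianigiani [9].
- The combination of weak compactness with subsets of small norm diameter goes back to Namioka–Asplund [17].
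- The continuation property resembles the stable bridges of Krasovskii–Subbotin [14].
- The maximality argument in Lemma 4 follows Brezis–Browder [3].

## 2 A Minimal Set of Young Measures

Fix an integrable function $\psi:[0,T]\to(0,\infty)$ and put $M=\sup_{t\le T}\|S(t)\|$. Let $D$ be the closed unit ball of $\mathcal X$, and $B$ the closed ball about $0$ of radius $M(\|a\|+\|\psi\|_1)$. With $\{q_i\}$ dense in the unit ball of $\mathcal X'$, the norm

$$\rho(x)=\sum_{i\ge1}2^{-i-1}|\langle q_i,x\rangle|\le\tfrac12\|x\|$$

makes $B_w$ and $D_w$ compact metric spaces. We write $d_\rho$ for the $\rho$-distance to a set, with $d_\rho(\cdot,\emptyset)=+\infty$.

Let $\mathcal Y$ be the set of Borel measures $\nu$ on $[0,T]\times D_w$ whose first marginal is Lebesgue measure, with the narrow topology. Write $\nu_t$ for the disintegration of $\nu$, and $\bar\nu_t\in D$ for the barycenter of $\nu_t$. We use three standard facts ([24], and [5, Chap. III]).

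[I] $\mathcal Y$ is compact and metrizable.

[II] If $h(t,w)$ is measurable in $t$, continuous on $D_w$ and integrably bounded, then $\nu\mapsto\int h\,d\nu$ is continuous.

[III] If $P$ is a Polish space, the projection to $[0,T]$ of a set in $\mathcal L\otimes\mathcal B(P)$ belongs to $\mathcal L$.

Each $\nu$ has a trajectory

$$x_\nu(t)=S(t)a+\int_0^tS(t-\tau)\psi(\tau)\bar\nu_\tau\,d\tau\in B .$$

The restriction of $\nu$ to $[0,t]\times D$ is denoted by $\nu|_t$. It depends continuously on $\nu$, and it determines $x_\nu$ on $[0,t]$.

Let $\mathcal E$ be a family of functions $g:[0,T]\times B\times D\to[0,1]$ that are measurable in $t$ and continuous on $B_w\times D_w$. Assume that each $g\in\mathcal E$ has a point $w_g\in D$ with $g(\cdot,\cdot,w_g)\equiv0$. Put

$$I_g(\nu;s,t)=\int_s^t\!\!\int_Dg(\tau,x_\nu(\tau),w)\,d\nu_\tau(w)\,d\tau .$$

**LEMMA 1** The maps $\nu\mapsto x_\nu(t)\in B_w$ and $\nu\mapsto I_g(\nu;s,t)$ are continuous.

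**Proof.** For the first map, apply [II] to $1_{[0,t]}(\tau)\psi(\tau)\langle q,S(t-\tau)w\rangle$ with $q\in\mathcal X'$. Hence $\nu^n\to\nu$ implies, by uniform continuity,

$$\sup_{w\in D}|g(\tau,x_{\nu^n}(\tau),w)-g(\tau,x_\nu(\tau),w)|\to0\quad\text{for each }\tau .$$

Dominated convergence and [II] give the second assertion. □

**DEFINITION** We call $\nu'$ a *$g$-continuation of $\nu$ at $s$* if $\nu'|_s=\nu|_s$ and $I_g(\nu';s,T)=0$. A nonempty closed set $\mathcal A\subset\mathcal Y$ is *continuable* if it contains a $g$-continuation of $\nu$ at $s$ for all $\nu\in\mathcal A$, $g\in\mathcal E$ and $s\in[0,T]$.

The space $\mathcal Y$ is continuable, since we may replace $\nu_\tau$ by the Dirac mass at $w_g$ for $\tau>s$. The continuations of a given $\nu$ form a compact set by Lemma 1, so the intersection of a chain of continuable sets is continuable. By Zorn's lemma there is a **minimal continuable set** $\mathcal A$, which we fix. Topological notions and continuations now refer to $\mathcal A$.

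A subset of $\mathcal A$ is *$t$-open* if it is open and membership in it depends only on $\nu|_t$. Since $\nu\mapsto\nu|_t$ is a quotient map of $\mathcal A$ onto $\mathcal A|_t$, these are exactly the preimages of the open subsets of $\mathcal A|_t$. A $t$-open set is $t'$-open for $t'\ge t$.

**LEMMA 2**

(a) Let $\emptyset\ne\mathcal G\subset\mathcal A$. Suppose that for all $\nu\in\mathcal G$, $g$ and $s$ there are $\nu^n\in\mathcal G$ with $\nu^n|_s\to\nu|_s$ and $I_g(\nu^n;s,T)\to0$. Then $\mathcal G$ is dense.

(b) If $Q\subset\mathcal A$ is closed with nonempty interior and $r\in[0,T]$, there is a nonempty $r$-open set $U$ with $U|_r\subset Q|_r$.

(c) For every $\varepsilon>0$, each nonempty $t$-open set has a nonempty $t$-open subset $U$ such that $\{x_\nu(t):\nu\in U\}$ has norm diameter at most $\varepsilon$.

**Proof.** (a) The set $\{\mu|_s:\mu\in\overline{\mathcal G},\ I_g(\mu;s,T)=0\}$ is compact. It contains $\mathcal G|_s$, by the hypothesis and compactness, and so it contains $\overline{\mathcal G}|_s$. Thus $\overline{\mathcal G}$ is continuable, and minimality gives $\overline{\mathcal G}=\mathcal A$.

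(b) Suppose not, and put $\mathcal G=\{\nu\in\mathcal A:\nu|_r\notin Q|_r\}$. Then $\mathcal G|_r$ is dense in $\mathcal A|_r$. We check the hypothesis of (a). Let $\nu'$ be a $g$-continuation of $\nu\in\mathcal G$ at $s$.

If $s\ge r$, then $\nu'\in\mathcal G$ and we take $\nu^n=\nu'$. If $s<r$, choose $\mu^n\in\mathcal G$ with $\mu^n|_r\to\nu'|_r$, and let $\nu^n$ be a $g$-continuation of $\mu^n$ at $r$. Then $\nu^n\in\mathcal G$, $\nu^n|_s\to\nu|_s$, and

$$I_g(\nu^n;s,T)=I_g(\mu^n;s,r)\to I_g(\nu';s,r)=0 .$$

So $\mathcal G$ is dense. But $\mathcal G$ misses $Q$, a contradiction.

(c) Countably many closed balls of diameter $\varepsilon$ cover $B$. They are weakly closed, and $x_\nu(t)$ is a weakly continuous function of $\nu|_t$. Apply Baire's theorem in the given open subset of $\mathcal A|_t$. □

## 3 Differential Inclusions (1)

We say that $\Gamma(t,\cdot)$ is *weakly l.h.c. at $x$* if, whenever $x_n\to x$ weakly, each weakly open set that meets $\Gamma(t,x)$ meets $\Gamma(t,x_n)$ for large $n$. It is *weakly u.h.c. at $x$* if, whenever $x_n\to x$ weakly, each weakly open set that contains $\Gamma(t,x)$ contains $\Gamma(t,x_n)$ for large $n$.

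**Assumption 1.** $\emptyset\ne\Gamma(t,x)\subset\psi(t)D$ for all $(t,x)$, where $\psi>0$ is integrable.

**Assumption 2.** $\{(t,x):\Gamma(t,x)\cap V\ne\emptyset\}\in\mathcal L\otimes\mathcal B$ for every weakly open set $V$.

**Assumption 3.** At each $(t,x)$, at least one of the following holds:

- (L) $\Gamma(t,\cdot)$ is weakly l.h.c. at $x$;
- (U) $\Gamma(t,x)$ is closed and convex, and $\Gamma(t,\cdot)$ is weakly u.h.c. at $x$.

**Assumption 4.** The complement of the graph of $\Gamma$ is a countable union of sets $F_j\in\mathcal L\otimes\mathcal B\otimes\mathcal B$ whose $t$-sections are closed in $\mathcal X_s\times\mathcal X_w$.

All four assumptions are in force in this section. Put $G=\Gamma/\psi$, so that $G(t,z)\subset D$. Fix one index $j$ and let

$$F=\{(t,z,w)\in[0,T]\times B\times D:(t,z,\psi(t)w)\in F_j\}.$$

This set is measurable and misses the graph of $G$. Its $t$-sections are closed in $B_s\times D_w$.

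Let $\mathcal V$ be a countable base of nonempty open subsets of $D_w$. We may assume that it contains $D$ and is closed under finite unions and nonempty finite intersections. For $V\in\mathcal V$ define

$$O(t,V)=\text{the interior in }B_w\text{ of }\{z\in B:G(t,z)\cap V\ne\emptyset\},$$

$$g_V(t,z,w)=\min\{d_\rho(z,B\setminus O(t,V)),\ d_\rho(w,V)\}.$$

We check measurability. For a weakly open $\tilde V\subset\mathcal X$, the set $\{(\lambda,v):v/\lambda\in\tilde V\}$ is open in the hereditarily Lindelöf space $(0,\infty)\times\mathcal X_w$. It is therefore a countable union of open rectangles, and so $G$ inherits Assumption 2. Next, $\{(t,z):z\in O(t,V)\}$ is the union of the sets

$$\{t:G(t,z')\cap V\ne\emptyset\text{ for all }z'\in Z\}\times Z,$$

where $Z$ runs through a countable base of $B_w$. By [III] this union is measurable, and by [III] again $g_V$ is measurable in $t$.

The function $g_V$ takes values in $[0,1]$, is 1-Lipschitz for $\rho$ in $z$ and in $w$, and vanishes for $w\in V$. We apply Section 2 to $\mathcal E=\{g_V:V\in\mathcal V\}$ and write $I_V$ for $I_{g_V}$. The set $\mathcal A$ does not depend on $j$.

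Fix $V\in\mathcal V$ and $\eta>0$. Consider the countably many triples $(N,W,k)$, where $N$ belongs to a fixed countable base of $B_s$, $W\in\mathcal V$ and $k\in\mathbb N$. Let $E(N,W,k)$ be the set of $t$ such that

(α) $N\subset O(t,W)$;

(β) $(t,z,w)\notin F$ whenever $z\in N$, $w\in D$ and $d_\rho(w,\operatorname{co}W)\le1/k$;

(γ) $g_V(t,z,w)\le\eta$ for all $(z,w)\in N\times W$.

These sets are measurable by [III].

**LEMMA 3** For every $(t,z)\in[0,T]\times B$ there is a triple with $z\in N$ and $t\in E(N,W,k)$.

**Proof.** Put $W_0=V$ if $z\in O(t,V)$, and $W_0=D$ otherwise. In either case $z\in O(t,W_0)$. If (L) holds at $(t,z)$, let $K$ consist of one point of $G(t,z)\cap W_0$. Otherwise let $K=G(t,z)$. Then $K$ is convex and weakly compact, and $\{z\}\times K$ misses the closed $t$-section of $F$. So there are $N\ni z$ and $k$ such that this section misses

$$N\times\{w\in D:d_\rho(w,K)\le2/k\}.$$

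Choose $W_1\in\mathcal V$ with $K\subset W_1\subset\{d_\rho(\cdot,K)\le1/k\}$, and put $W=W_0\cap W_1$. Since $d_\rho(\cdot,K)$ is convex, (β) holds.

We have $z\in O(t,W)$. Under (L), this is because $G(t,z)$ meets $W$. Under (U), it is because $G(t,z')$ lies in $W_1$ and meets $W_0$ for all $z'\in B$ weakly near $z$. The set $O(t,W)$ is norm open in $B$, so shrinking $N$ gives (α).

If $z\in O(t,V)$, then $W\subset V$ and (γ) is trivial. If not, then $g_V(t,z',w)\le\rho(z'-z)$, and a further shrinking of $N$ gives (γ). □

Denoting Lebesgue measure by $|\cdot|$, put

$$b(\nu;s,t)=\big|\{\tau\in[s,t]:(\tau,x_\nu(\tau),\bar\nu_\tau)\in F\}\big|,\qquad c=b+I_V .$$

The quantity $c(\nu;s,t)$ is additive in the interval, depends only on $\nu|_t$, and is at most $2(t-s)$. The next lemma is the heart of the proof. It turns the norm neighborhoods of Lemma 3 into an open subset of $\mathcal A$.

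**LEMMA 4** Let $U_0$ be a nonempty $s$-open set, $V\in\mathcal V$ and $\varepsilon>0$. Then $c(\cdot\,;s,T)\le\varepsilon$ on some nonempty open subset of $U_0$.

**Proof.** Choose $\eta>0$ with $6\eta T+3\eta<\varepsilon$. By Lebesgue's density theorem there is an open set $\Omega\subset\mathbb R$ with $|\Omega|<\eta$ and the following property: for every triple, each point of $E(N,W,k)\setminus\Omega$ is a point of right density one of $E(N,W,k)$. Put

$$\kappa(t)=6\eta(t-s)+3|\Omega\cap[s,t]|<\varepsilon .$$

A *stage* is a pair $(U,t)$ such that $t\in[s,T]$, $U$ is a nonempty $t$-open subset of $U_0$, and $c(\cdot\,;s,t)\le\kappa(t)$ on $U$. Thus $(U_0,s)$ is a stage. A stage $(U',t')$ *follows* $(U,t)$ if $U'\subset U$ and $t'\ge t$.

1° Starting from $(U_0,t_0)=(U_0,s)$, choose stages $(U_n,t_n)$, each following its predecessor, as follows. If $T_n$ is the supremum of the times of the stages that follow $(U_n,t_n)$, we require

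$$t_{n+1}\ge T_n-\tfrac1{n+1}.\tag{1}$$

By Lemma 2(c) we may also require that $\{x_\nu(t_n):\nu\in U_n\}$ have norm diameter at most $1/n$ for $n\ge1$.

Let $t^*=\lim t_n$. If $t^*=T$, then for large $n$

$$c(\cdot\,;s,T)\le\kappa(T)+2(T-t_n)\le\varepsilon\quad\text{on }U_n,$$

and the lemma is proved. Suppose that $t^*<T$. We shall find $h>0$ such that $T_n\ge t^*+h$ for all large $n$. This contradicts (1), because $t_{n+1}\le t^*$. Write $J=[t^*,t^*+h]\subset[0,T]$.

2° If $t^*\in\Omega$, choose $h$ with $J\subset\Omega$. For large $n$,

$$c(\cdot\,;t_n,t^*+h)\le2(t^*-t_n)+2h\le3h .$$

Hence $(U_n,t^*+h)$ is a stage.

3° Let $t^*\notin\Omega$. The sets $R_n=\{x_\nu(t^*):\nu\in U_n\}$ decrease, and their norm diameters are at most $M/n+2M\int_{t_n}^{t^*}\psi$, which tends to $0$. So they shrink in norm to a point $z^*\in B$.

Lemma 3 gives a triple with $z^*\in N$ and $t^*\in E:=E(N,W,k)$. For $\nu\in U_n$ and $\tau\in J$,

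$$\|x_\nu(\tau)-z^*\|\le M\operatorname{diam}R_n+\|S(\tau-t^*)z^*-z^*\|+M\int_J\psi .$$

We can therefore fix $h$ such that $|J\setminus E|\le\eta h$ and, for all large $n$,

$$x_\nu(\tau)\in N\quad(\nu\in U_n,\ \tau\in J),\qquad2(t^*-t_n)\le\eta h .\tag{2}$$

For such $n$, put

$$U'=\Big\{\nu\in U_n:\int_{J\cap E}\int_Dd_\rho(w,W)\,d\nu_\tau(w)\,d\tau<\frac{\eta h}k\Big\}.$$

This set is $(t^*+h)$-open by [II].

To see that $U'$ is nonempty, let $\nu$ be a $g_W$-continuation at $t^*$ of any element of $U_n$. Since $U_n$ is $t_n$-open, $\nu\in U_n$. By (2) and (α), $x_\nu(\tau)\in O(\tau,W)$ for $\tau\in J\cap E$. Thus $I_W(\nu;t^*,T)=0$ forces the integral defining $U'$ to vanish.

4° Let $\nu\in U'$. If $\tau\in J\cap E$ and $(\tau,x_\nu(\tau),\bar\nu_\tau)\in F$, then (2), (β) and Jensen's inequality give

$$\frac1k<d_\rho(\bar\nu_\tau,\operatorname{co}W)\le\int_Dd_\rho(w,W)\,d\nu_\tau(w).$$

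Such $\tau$ form a set of measure at most $\eta h$. By (γ) and the Lipschitz property,

$$g_V(\tau,x_\nu(\tau),w)\le\eta+d_\rho(w,W)\qquad(\tau\in J\cap E).$$

So $J\cap E$ contributes at most $2\eta h$ to $I_V$. Finally, $J\setminus E$ contributes at most $2\eta h$ to $c$, and $[t_n,t^*]$ contributes at most $\eta h$. Altogether $c(\nu;t_n,t^*+h)\le6\eta h$. Hence $(U',t^*+h)$ is a stage following $(U_n,t_n)$. □

## 4 Differential Inclusions (2)

**THEOREM 1** Under Assumptions 1–4, the inclusion $(*)$ has a solution on $[0,T]$ for every $a\in\mathcal X$. More precisely, $x_\nu$ is a solution for all $\nu$ in a dense $G_\delta$-subset of $\mathcal A$.

**Proof.** Fix $j$ and $\delta>0$. Let $\mathcal G$ be the open set of those $\nu\in\mathcal A$ having a neighborhood on which $\sup b(\cdot\,;0,T)<\delta$. Lemma 4, with $s=0$ and $U_0=\mathcal A$, shows that $\mathcal G\ne\emptyset$.

We verify the hypothesis of Lemma 2(a). Let $\nu\in\mathcal G$, $s\in[0,T]$ and $V\in\mathcal V$. Take $\delta'<\delta$ and closed neighborhoods $Q_n$ shrinking to $\nu$ on which $b(\cdot\,;0,T)\le\delta'$. Lemma 2(b) gives nonempty $s$-open sets $U_n$ with $U_n|_s\subset Q_n|_s$. In particular $b(\cdot\,;0,s)\le\delta'$ on $U_n$. Lemma 4 then gives nonempty open sets $U_n'\subset U_n$ on which

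$$b(\cdot\,;s,T)+I_V(\cdot\,;s,T)\le(\delta-\delta')/2n .$$

Hence $U_n'\subset\mathcal G$. Any choice of $\nu^n\in U_n'$ satisfies $\nu^n|_s\to\nu|_s$ and $I_V(\nu^n;s,T)\to0$. Therefore $\mathcal G$ is dense.

Now let $j$ vary and take $\delta=1,\frac12,\frac13,\dots$. By Baire's theorem, the corresponding sets $\mathcal G$ intersect in a dense $G_\delta$-set. For $\nu$ in this set, $(t,x_\nu(t),\psi(t)\bar\nu_t)$ lies in no $F_j$ for a.e. $t$. That is, $\psi(t)\bar\nu_t\in\Gamma(t,x_\nu(t))$ a.e. □

If $A=0$ and $\psi\in\mathcal L^p$, the solution belongs to $\mathcal W^{1,p}([0,T],\mathcal X)$.

We next derive Assumption 4 from familiar hypotheses. Call $\Gamma$ *measurable* if the condition in Assumption 2 holds for all norm open sets $V$. From here on, distances and diameters refer to the norm.

**THEOREM 2** Let $\Gamma$ be measurable with norm closed values, and let Assumptions 1 and 3 hold. Suppose that at each $(t,x)$ at least one of the following holds:

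(a) the graph of $\Gamma(t,\cdot)$ is norm closed at $x$; that is, $x_n\to x$, $v_n\to v$ and $v_n\in\Gamma(t,x_n)$ imply $v\in\Gamma(t,x)$;

(b) $\Gamma(t,\cdot):\mathcal X_s\twoheadrightarrow\mathcal X_s$ is lower hemi-continuous throughout a norm neighborhood of $x$.

Then $(*)$ has a solution for every $a$.

Note that (a) is automatic wherever (U) holds.

**Proof.** The functions $\operatorname{dist}(y,\Gamma(t,x))$ and the graph of $\Gamma$ are measurable. Fix a countable norm dense set. Let $y$ be a point of it, $r$ a positive rational, and $N$ a closed ball with center in it and rational radius. Let $Z(t)$ be the norm closure of

$$\{z\in N:\operatorname{dist}(y,\Gamma(t,z))\ge2r\}.\tag{3}$$

Define a set $F$ through its $t$-sections. The section is $Z(t)\times(y+rD)$ if this product misses the graph of $\Gamma(t,\cdot)$, and is empty otherwise. By [III], the graph of $Z$ and the set $F$ are measurable. The sections of $F$ are closed in $\mathcal X_s\times\mathcal X_w$.

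We show that these countably many sets cover each $(t,x,v)$ with $v\notin\Gamma(t,x)$.

In case (a), choose $N\ni x$ and $r$ such that $\operatorname{dist}(v,\Gamma(t,z))\ge3r$ for all $z\in N$. In case (b), choose $N\ni x$ inside the given neighborhood, and $r$ with $\operatorname{dist}(v,\Gamma(t,x))\ge3r$. In both cases choose $y$ with $\|y-v\|\le r$.

The set (3) contains $x$. It is also closed: in case (a) it equals $N$, and in case (b) the distance function is upper semi-continuous on $N$. Hence $Z(t)\times(y+rD)$ misses the graph and contains $(x,v)$. So Assumption 4 holds, and Theorem 1 applies. □

Theorem 1 does not require closed values, and this yields a bang-bang result. A *slice* of a closed bounded convex set $C$ is a nonempty set $\{v\in C:\langle q,v\rangle>\alpha\}$. A *denting point* of $C$ is a point lying in slices of arbitrarily small diameter. Denting points are extreme. In a reflexive space $C$ is the closed convex hull of its denting points [10, Chap. VII], so every slice contains one.

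**THEOREM 3** Let $C(t,x)$ be closed and convex and satisfy Assumption 1. Suppose that

(a) $H(t,x,q)=\max_{v\in C(t,x)}\langle q,v\rangle$ is measurable in $t$ and weakly sequentially continuous in $x$;

(b) for all $(t,x)$ and $\varepsilon>0$, $C(t,z)\subset C(t,x)+\varepsilon D$ for all $z$ in a norm neighborhood of $x$.

Then $(*)$ has a solution when $\Gamma(t,x)$ is the set of denting points of $C(t,x)$. Consequently it has a solution for every $\Gamma$ with norm closed values and $\overline{\operatorname{co}}\,\Gamma=C$.

**Proof.** The function $H(\cdot,\cdot,q)$ is jointly measurable. Hence $C$ is measurable and has a Castaing representation by $\mathcal L\otimes\mathcal B$-measurable selections [5, Chap. III]. Write $\Sigma(t,x;q,\alpha)$ for the slices of $C(t,x)$. The representation shows that the diameter of a slice is measurable in $(t,x)$, and so is the condition that it lie in a given closed ball. By boundedness, a point of a slice lies in a smaller slice with $(q,\alpha)$ taken from a fixed countable dense set.

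*Assumption 2.* The set $\Gamma(t,x)$ meets a weakly open $V$ exactly when one of these countably many slices is nonempty and lies in a closed ball, from a countable family, that is contained in $V$. This condition is measurable.

*Assumption 3.* Let $v\in\Gamma(t,x)\cap V$ with $V$ weakly open. Choose a slice with $v\in\Sigma(t,x;q,\alpha)\subset V$, and a number $\alpha'$ with $\alpha<\alpha'<\langle q,v\rangle$. Let $x_n\to x$ weakly. For large $n$ we have $H(t,x_n,q)>\alpha'$, so there is $v_n\in\Gamma(t,x_n)$ with $\langle q,v_n\rangle>\alpha'$. By (a), every weak cluster point of $\{v_n\}$ belongs to $C(t,x)$, and therefore to $\Sigma(t,x;q,\alpha)$. So $v_n\in V$ for large $n$, and (L) holds.

*Assumption 4.* The complement of the graph of $C$ is a countable union of sets $\{\langle q,v\rangle\ge H(t,x,q)+1/k\}$. The rest of the complement of the graph of $\Gamma$ is the union of the measurable sets

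$$F_k'=\{(t,x,v):v\in C(t,x),\ v\text{ lies in no slice of diameter}<1/k\}.$$

The graph of $C(t,\cdot)$ is closed in $\mathcal X_s\times\mathcal X_w$. Suppose that $v$ lies in a slice $\Sigma(t,x;q,\alpha)$ of diameter less than $1/k$, with $\|q\|\le1$. For small $\varepsilon$ and $z$ near $x$ in norm, (b) gives

$$\Sigma(t,z;q,\alpha+\varepsilon)\subset\Sigma(t,x;q,\alpha)+\varepsilon D .$$

The left side has diameter less than $1/k$, and it contains all points of $C(t,z)$ weakly near $v$. Hence the sections of $F_k'$ are closed.

Theorem 1 now applies. For the last assertion, note that each slice of $\overline{\operatorname{co}}\,\Gamma$ meets $\Gamma$. So a closed $\Gamma$ contains all the denting points. □

## 5 Two Counter-Examples

**THEOREM 4** Let $\mathcal X$ be an infinite-dimensional separable Hilbert space, $A=0$, $a=0$ and $T=1$. For each of the following two properties, there is a bounded measurable $\Gamma$ with nonempty values that has the property, and for which $(*)$ has no solution on any interval $[0,\tau]$.

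(i) $\Gamma$ has norm compact values, is continuous on $[0,1]\times\mathcal X_s$ for the Hausdorff distance, and is weakly u.h.c. at every point.

(ii) $\Gamma$ has norm closed values, is weakly l.h.c. at every point, and its support function $H(\cdot,\cdot,q)$ is continuous on $[0,1]\times\mathcal X_w$ for each $q$.

By (i), convexity cannot be deleted from (U), although in $\mathbb R^\ell$ Filippov's theorem would apply to such a $\Gamma$. By (ii), one cannot delete Assumption 4 from Theorem 1, the alternative (a)–(b) from Theorem 2, or (b) from Theorem 3.

**Counter-Example 1 (proof of (i)).** For $k\ge1$, let $I_k$ and $J_k$ be the left and right halves of $[2^{-k},2^{1-k}]$. Let $\alpha(t)$ be the distance from $t$ to the set of their endpoints, and put

$$\Lambda(t)=\int_0^t\alpha,\qquad r_k=\Big(\frac12\int_{J_k}\alpha\Big)^2 .$$

For $n\ge1$, choose a continuous $\varphi_n:\mathbb R\to[0,1]$ that equals $1$ on $[2^{-n},2^{1-n}]$ and vanishes outside $(2^{-n-1},2^{2-n})$. At most three of the $\varphi_n$ are nonzero at any point. For $(m,\xi)\in\mathbb R\times\ell^2$ put

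$$f(m,\xi)=\big(\varphi_n(m)\min\{1,|m|+\sqrt{|\xi_n|}\}\big)_n\in\ell^2,\qquad\sigma(m,\xi)=\max_n\varphi_n(m)|\xi_n| .$$

Near a point with $m\ne0$, both maps depend continuously on finitely many coordinates. They are also norm continuous at $m=0$, where they vanish. Indeed, as $(m',\xi')\to(0,\xi)$ the relevant indices $n$ tend to infinity, and $|\xi_n'|\le|\xi_n|+\|\xi'-\xi\|$. The map $f$ is bounded and its coordinates are weakly continuous, so it is weakly continuous.

Let $\mathcal X$ be the $\ell^2$-sum of copies of $\mathbb C\times\mathbb R\times\ell^2$, with points $x=(y_k,m_k,\xi_k)_{k\ge1}$. If $m_{k+1}\le0$, let $L_k(t,x)$ be the unit circle. Otherwise let it be the arc

$$L_k(t,x)=\Big\{e^{i(\Lambda(t)/m_{k+1}+\omega)}:\ |\omega|\le\pi\min\Big\{1,\Big(2-\frac{2\sigma(m_{k+1},\xi_{k+1})}{r_{k+1}}\Big)^+\Big\}\Big\}.$$

Define $\Gamma$ by $\Gamma(0,x)=\{0\}$ and

$$\dot y_k\in\alpha(t)L_k(t,x),\quad\dot m_k=\alpha(t)\min\{1,|y_k|\}\qquad(t\in I_k),$$

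$$\dot\xi_k=\alpha(t)f(m_k,\xi_k)\qquad(t\in J_k),$$

all other components being zero.

Where $m_{k+1}\ne0$, the arc depends locally on finitely many coordinates, continuously. Where $m_{k+1}=0$, it is the whole circle, and it remains so on a norm neighborhood. Also $\Gamma(t,x)\subset2\alpha(t)D$. These facts give the properties in (i).

Suppose that a solution exists on $[0,\tau]$, and consider only $k$ with $2^{1-k}\le\tau$. Let $\mu_k$ be the value of $m_k$ at the end of $I_k$; it keeps this value afterwards. Since $|\dot y_k|=\alpha>0$ a.e. on $I_k$, we have $0<\mu_k\le2^{-k}$.

Choose $n$ with $\varphi_n(\mu_k)=1$. On $J_k$, the $n$-th coordinate $\xi$ of $\xi_k$ becomes positive at once, stays below $1$, and satisfies $\dot\xi\ge\alpha\sqrt\xi$. Hence $\sigma(m_k,\xi_k)\ge r_k$ from the end of $J_k$ onward.

Applying this to $k+1$, we see that $L_k$ is a single point on $I_k$. Thus $\dot y_k=\alpha e^{i\Lambda/\mu_{k+1}}$ there, and so $|y_k|\le2\mu_{k+1}$. It follows that

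$$0<\mu_k\le2\mu_{k+1}|I_k|\le\mu_{k+1}.$$

This is impossible, because $\mu_k\to0$. □

**Counter-Example 2 (proof of (ii)).** Let $\{c_n\}_{n\ge1}$ be distinct and dense in $[0,1]$, and put $\theta_n=2^{-n-1}$. Let $\{h_i\}$ be uniformly dense among the continuous functions $[0,1]^2\to[0,1]$, with $h_1(t,c)=c$. Put

$$f(t,c)=(2^{-i}h_i(t,c))_i\in\ell^2 .$$

Let $\mathcal X$ be the orthogonal sum of $\ell^2$ and a sequence of copies of $\mathcal L^2(0,1)$. Write $\xi=(\xi_i)$ for the $\ell^2$-component of $x$. For $0<\gamma\le1$, let $e_n(\gamma)$ be the unit vector $\gamma^{-1/2}1_{(0,\gamma)}$ in the $n$-th copy, and put $e_n(0)=0$. Each $e_n$ is weakly continuous on $[0,1]$. Moreover $e_n(\gamma)\to0$ weakly as $n\to\infty$, uniformly in $\gamma$.

Let $P_{n,i}$ be the set of $(t,y)\in[0,1]\times\mathbb R$ for which some $s\in[0,t)$ satisfies

$$h_i>\tfrac12\ \text{ on }[s,t]\times\{c_n\},\qquad2^{i+1}y<\theta_n(t-s).$$

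This set is open. The function

$$\gamma_n(t,x)=\sum_i2^{-i}\min\{1,\operatorname{dist}((t,\xi_i),P_{n,i}^{\,c})\}$$

is continuous on $[0,1]\times\mathcal X_w$. Call $n$ *active* at $(t,x)$ if $\gamma_n(t,x)>0$, that is, if $(t,\xi_i)\in P_{n,i}$ for some $i$.

Let $\Gamma(t,x)$ consist of the points

$$p_n(t,x)=f(t,c_n)+e_n(\gamma_n(t,x))\qquad(n\text{ active}),$$

together with the compact set $f(t,[0,1])$ if the active $c_n$ are not dense in $[0,1]$.

This correspondence is bounded, measurable and nonempty valued. Its values are norm closed, because the active $p_n$ are at distance at least $1$ from one another and from $f(t,[0,1])$. In all cases the weak closure of $\Gamma(t,x)$ is

$$f(t,[0,1])\cup\{p_n(t,x):n\ge1\}.$$

This is a union of values of weakly continuous functions, so $\Gamma$ is weakly l.h.c. Keeping only $p_1,\dots,p_m$ gives continuous support functions, which converge uniformly to $H(\cdot,\cdot,q)$ as $m\to\infty$. So (ii) holds.

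Suppose that $x$ is a solution on $[0,\tau]$. Then $\dot\xi(t)=f(t,c(t))$ with $c=2\dot\xi_1$ measurable, and

$$2^{i+1}\xi_i(t)=2\int_0^th_i(r,c(r))\,dr .$$

Put $E_n=\{t:c(t)=c_n\}$. These sets are disjoint.

1° *The index $n$ is active at almost every $t\notin E_n$.* By the density theorem, almost every such $t$ has an $s<t$ with $2|E_n\cap[s,t]|<\theta_n(t-s)$. Approximate the indicator of $[s,t]\times\{c_n\}$ from above by continuous functions, and then approximate uniformly by some $h_i$. This gives $(t,\xi_i(t))\in P_{n,i}$.

Consequently, at almost every $t$ at most one index is inactive, and so the active $c_n$ are dense. By the definition of $\Gamma$, almost every $t$ belongs to some $E_n$ with $n$ active at $t$.

2° *The times in $E_n$ at which $n$ is active have measure at most $\theta_n\tau$.* Put $\Phi(t)=|E_n\cap[0,t]|-\theta_nt$. If $n$ is active at $t$, then $|E_n\cap[s,t]|<\theta_n(t-s)$ for some $s<t$. So these times lie in the open set where $\Phi(t)<\max_{[0,t]}\Phi$. On each component $(t',t'')$ of this set we have $\Phi(t'')\le\Phi(t')$, that is,

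$$|E_n\cap(t',t'')|\le\theta_n(t''-t').$$

Summing over the components proves the claim.

Together, 1° and 2° give $\tau\le\sum_n\theta_n\tau=\tau/2$, a contradiction. □

## 6 The Variational Problem without Convexity

Without convexity, $(\sharp)$ need not have a solution even in $\mathbb R$. Take $A=0$, $\Gamma\equiv\{-1,1\}$, $a=0$ and $u=x^2$: the infimum is $0$ and is not attained. Once $(*)$ is known to be solvable, however, an arbitrarily small linear term repairs this. We use the following theorem.

**Stegall's principle** [19]. Let $K$ be a closed bounded convex subset of a reflexive space $Y$. Let $\Phi:K\to(-\infty,+\infty]$ be proper, norm lower semi-continuous and bounded below. Then for a dense $G_\delta$-set of $\zeta\in Y'$, the function $\Phi+\zeta$ has a unique minimizer on $K$, and every minimizing sequence converges to it in norm.

**THEOREM 5** Let $\Gamma$ be measurable and satisfy Assumptions 1 and 3, with $\psi\in\mathcal L^p$ and $1<p<\infty$. Suppose that each $\Gamma(t,\cdot)$ has a norm closed graph. Let $u(t,x,v)$ be $\mathcal L\otimes\mathcal B\otimes\mathcal B$-measurable and norm lower semi-continuous in $(x,v)$. Suppose that $|u(t,x,v)|\le\beta(t)$ for $x\in B$ and $\|v\|\le\psi(t)$, where $\beta$ is integrable.

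Then for all $\zeta$ in a dense $G_\delta$-subset of $\mathcal L^{p'}([0,T],\mathcal X')$, where $1/p+1/p'=1$, the problem $(\sharp)$ with integrand

$$u(t,x,v)+\langle\zeta(t),v\rangle$$

has exactly one solution. Along every minimizing sequence, $v_n$ converges to the optimal $v$ in $\mathcal L^p$, and $x_n$ converges uniformly to the optimal $x$.

**Proof.** Let $\Delta(a)\subset\mathcal L^p([0,T],\mathcal X)$ be the set of all $v$ that generate solutions of $(*)$. It is nonempty by Theorem 2, and it lies in the ball $K$ of radius $\|\psi\|_p$.

If $v_n\in\Delta(a)$ and $v_n\to v$ in $\mathcal L^p$, the corresponding trajectories converge uniformly, and a subsequence of $\{v_n\}$ converges a.e. Since the graphs are closed, $v\in\Delta(a)$. By Fatou's lemma, the functional equal to $\int_0^Tu(t,x(t),v(t))\,dt$ on $\Delta(a)$ and to $+\infty$ elsewhere is norm lower semi-continuous on $K$. It is proper and bounded below. Apply Stegall's principle in the reflexive space $\mathcal L^p([0,T],\mathcal X)$. □
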